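# Dynamical Stability of Stochastic Gradient Descent Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether stochastic gradient descent (SGD) can converge to a global minimum of an overparameterized model is governed by the sign of a Lyapunov exponent. For gradient descent, and for SGD in the mean-square sense, the stability threshold has an explicit formula. We prove that no computable formula exists for the actual convergence of SGD. Given finitely many linearly independent rational inputs, it is undecidable whether SGD for linear regression converges almost surely or diverges almost surely. Moreover, no algorithm approximates the largest convergent learning rate within any constant factor. For smooth networks whose global minima are all regular in the sense of Chemnitz and Engel, it is undecidable whether SGD finds a global minimum with positive probability. The main step is the construction of a group, generated by reflections in linearly independent rational vectors, whose orbit problem is undecidable.

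## 1 Introduction

An overparameterized model has many global minima, and an optimizer with a fixed learning rate $\eta$ can only settle at some of them. For gradient descent (GD), the criterion is that the largest Hessian eigenvalue be below $2/\eta$. Because this criterion is easy to evaluate, it has become a standard tool for studying implicit bias and the edge of stability.

Much work has gone into finding its analogue for SGD. Wu, Ma and E (2018) proposed mean-square stability, and Mulayoff and Michaeli (2024) found the exact mean-square threshold in closed form. Second moments can, however, grow while almost every run converges. Chemnitz and Engel (2024) identified the quantity that governs the runs themselves. It is the top Lyapunov exponent $\lambda$ of the linearized iteration, and its sign determines whether a regular minimum lies in the support of the limit of SGD. They pointed to the computation of $\lambda$ as a challenge.

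This leaves a basic question: what replaces $2/\|\mathrm{Hess}\,\mathcal L\|$ for SGD? We show that nothing computable does, even approximately and even for linear regression.

### 1.1 Contributions

- For overparameterized linear regression with rational data and a fixed sample size, no algorithm distinguishes almost sure convergence for all $\eta$ near $1$ from almost sure divergence for all $\eta\ge\varepsilon$ (Theorem A). Hence the largest convergent learning rate cannot be approximated within any constant factor.
- For smooth networks satisfying every hypothesis of Chemnitz and Engel, including regularity of all minima, it is undecidable whether the support of the limit of SGD is empty (Theorem B).
- There is a group generated by reflections in linearly independent rational vectors whose orbit problem is undecidable (Theorem C).

### 1.2 Related Literature

The closest earlier result is due to Tsitsiklis and Blondel (1997). They showed that the Lyapunov exponent of general matrices cannot be approximated, using the theorem of Paterson (1970) that the existence of a zero product is undecidable. We borrow their idea that a zero product forces $\lambda=-\infty$. Their reduction does not apply to SGD. Its matrices are symmetric rank-one perturbations of the identity along linearly independent directions, so in a suitable basis each changes only one coordinate. A computation must therefore be spread over many steps, and the sampler performs these steps in every possible order.

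Our encoding of a word problem follows Mihailova (1958). Bogopolski, Martino and Ventura (2010) used her construction for orbit problems of general matrix groups. Free groups of rotations and quaternions appear in the undecidability proofs of Blondel et al. (2005) and Bell and Potapov (2008). Playing ping-pong over a $p$-adic field goes back to Tits (1972). The new ingredient is a family of independent reflections that performs a prescribed computation in the intended order and escapes $p$-adically in every other order.

Ziyin et al. (2023) observed that the stable learning rates of SGD need not form an interval. Recent empirical studies discuss both notions of stability (Meterez et al., 2026; Cai et al., 2026), and the latter adopts mean-square stability partly because it has a closed recursion. For invertible matrices $\lambda$ is continuous (Avila, Eskin and Viana, 2023), and for positive matrices there are effective algorithms (Jurga and Morris, 2019).

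### 1.3 Organization of the Paper

Section 2 gives the setting, the results and their scope. Section 3 contains the proofs, starting with an overview.

## 2 Setting and Main Results

### 2.1 Network Model and Learning Algorithm

Let $\mathfrak F(x,y)$ be a smooth scalar model with parameter $x\in\mathbb R^D$. For training pairs $(y_i,z_i)$, $1\le i\le N$, put $\mathcal L_i(x)=\frac12(\mathfrak F(x,y_i)-z_i)^2$, and let $\mathcal M$ be the set on which all $\mathcal L_i$ vanish. We assume that the gradients $\nabla_x\mathfrak F(x^*,y_i)$ are linearly independent at every $x^*\in\mathcal M$.

SGD is the iteration
$$X_{n+1}=X_n-\eta\nabla\mathcal L_{\xi_{n+1}}(X_n).$$
The $\xi_n$ are independent and uniform on $\{1,\dots,N\}$. The starting point is independent of them, and its law is equivalent to Lebesgue measure. When the iterates converge to a point of $\mathcal M$, we call that point $X_{\lim}$. The support of $X_{\lim}$ consists of the minima whose every neighborhood contains $X_{\lim}$ with positive probability.

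### 2.2 Linear Stability

Write $A_g(\eta)=I-\eta gg^t$. At a minimum $x^*$ with gradients $g_1,\dots,g_N$, we restrict these matrices to the span of the gradients and define
$$\lambda_n=\frac1n\mathbb E\log\|A_{g_{\xi_n}}(\eta)\cdots A_{g_{\xi_1}}(\eta)\|,\qquad \lambda(x^*)=\inf_n\lambda_n. \tag{2.1}$$
By the subadditive ergodic theorem, $\lambda(x^*)$ is the almost sure growth rate of the product.

The minimum is *regular* if $\eta|g_i|^2\notin\{1,2\}$ for all $i$ and the gradients cannot be split into two nonempty, mutually orthogonal families.

**Theorem 2.1** (Chemnitz and Engel, 2024, Theorem B). *Suppose that preimages of null sets under the GD map and the $N$ SGD maps are null. A regular minimum lies in the support of $X_{\lim}$ if $\lambda(x^*)<0$, and outside it if $\lambda(x^*)>0$.*

For linear regression, $\mathfrak F(x,y)=\langle x,y\rangle$, we have $g_i=y_i$ and the linearization is exact. The exponent depends only on the inputs and on $\eta$, and we denote it by $\lambda(\eta)$.

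If $\lambda(\eta)<0$, then SGD converges almost surely. If $\lambda(\eta)>0$, then $\operatorname{dist}(X_n,\mathcal M)\to\infty$ almost surely. Indeed, by Oseledets' theorem, the vectors growing at a rate below $\lambda$ form a proper subspace depending only on $(\xi_n)$. We define the *largest convergent learning rate* by
$$\eta_*=\sup\{\eta>0:\ \text{SGD converges to a point of }\mathcal M\text{ with positive probability}\}.$$

### 2.3 Main Results

Fix a finite presentation $\langle a_1,a_2\mid r_1,\dots,r_k\rangle$ with unsolvable word problem (see Lyndon and Schupp, 1977, Chapter IV). Let $\mathcal W$ be the set of words in $a_1^{\pm1},a_2^{\pm1}$ that represent the identity. No algorithm decides membership in $\mathcal W$.

**Theorem A.** *There are an integer $N$ and an algorithm with the following property. Given a word $w$ and a rational $\varepsilon\in(0,1)$, it outputs linearly independent $y_1,\dots,y_N\in\mathbb Q^{N+1}$ such that, for linear regression with these inputs and any labels:*

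*(i) If $w\in\mathcal W$, then $\lambda(1)=-\infty$ and $\lambda(\eta)<0$ for all $\eta$ in a neighborhood of $1$. At $\eta=1$, SGD almost surely reaches $\mathcal M$ in finitely many steps.*

*(ii) If $w\notin\mathcal W$, then $\lambda(\eta)\ge1$ for every $\eta\ge\varepsilon$.*

The minima in Theorem A are not regular. Assuming regularity does not remove the obstruction.

**Theorem B.** *There is an algorithm that, given $w$, outputs a rational $\delta_0>0$ and a fixed number of rational inputs with the following property. For zero labels, $\eta=1$ and the network*
$$\mathfrak F((x,v),y)=\Big(1+\frac{\delta_0}{3+v^2}\Big)\langle x,y\rangle,$$
*the hypotheses of Theorem 2.1 hold and every global minimum is regular. SGD converges to a global minimum with positive probability if and only if $w\in\mathcal W$.*

Both theorems rest on a statement about reflection groups. Note that $A_g(1)$ is a reflection when $|g|^2=2$.

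**Theorem C.** *There are finitely many linearly independent rational vectors of squared length $2$, whose reflections generate a group $\Gamma$, a rational vector $x_0$, and a computable family of rational vectors $x_w$, such that*
$$x_w\in\Gamma x_0\iff w\in\mathcal W.$$

### 2.4 Stability Thresholds and Empirical Studies

The GD threshold and the mean-square threshold are algebraic numbers that can be computed from the data. The threshold for actual convergence is different.

**Corollary 2.2.** *There is no constant $C$ for which an algorithm approximates $\eta_*$ within a factor $C$ on all data sets of $N$ linearly independent rational inputs.*

*Proof.* We may take $C>1$ rational. With $\varepsilon=C^{-2}$, the output would exceed $1/C$ exactly when $w\in\mathcal W$. ∎

**Corollary 2.3.** *Let $n(\cdot)$ be any computable function from data sets to integers. There is a data set on which SGD with $\eta=1$ converges almost surely, although $\lambda_m>1/2$ for all $m\le n(\text{data})$.*

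*Proof.* In case (ii) every $\lambda_m$ is at least $1$. If the statement failed, computing finitely many $\lambda_m$ to accuracy $1/8$ would decide $\mathcal W$. The value $-\infty$ is detected exactly, since the matrices are rational. ∎

**Corollary 2.4.** *For the two-layer linear network $\mathfrak F((x,v),y)=v\langle x,y\rangle$ with rational data and $\eta=1$, it is undecidable whether some global minimum has $\lambda<0$.*

*Proof.* Take the inputs of Theorem A with $\varepsilon=1/4$ and zero labels. Add a unit input in a new coordinate, with label $4/5$. Then $v\neq0$ on $\mathcal M$, and the new gradient is orthogonal to the others. The exponent at $(x,v)\in\mathcal M$ is
$$\frac1{N+1}\max\Big\{N\lambda(v^2),\ \log\Big|1-v^2-\frac{16}{25v^2}\Big|\Big\}.$$
In case (i) it is negative near $v=1$. In case (ii) it is positive for all $v\ne0$. ∎

### 2.5 Scope and Outlook

These are worst-case statements, and the window of convergent learning rates in Theorem A (i) is extremely short. They do not say that $\lambda$ is hard to estimate for typical data, or at one given regular minimum. They show that a general theory of the SGD threshold needs assumptions on the data beyond linear independence. We do not know whether the results extend to larger mini-batches or to sampling without replacement.

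## 3 Proofs of the Main Results

### 3.1 Overview

In Section 3.2 we express the word problem as a program whose instructions are half-turns. Sections 3.3 and 3.4 implement each instruction by one reflection, used twice. Its root is very large $3$-adically, and is almost orthogonal to the current vector only when the instruction is due. Section 3.5 shows that every other order of execution escapes, which proves Theorem C.

We then add two samples whose steps are projections and one whose step expands. If $w\in\mathcal W$, conjugates of the projections yield a zero product (Section 3.6). Otherwise no product loses more than one dimension, and the expanding sample dominates (Section 3.7).

We use the following standard facts.

- **(F1)** The quaternions $(3+4\mathbf i)/5$ and $(3+4\mathbf j)/5$ generate a free group. They act on $\mathbb R^3$ as rotations about perpendicular axes whose angle has cosine $-7/25$. Such rotations generate a free group whenever the cosine is rational and not $0,\pm\frac12,\pm1$ (Świerczkowski, 1994).
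- **(F2)** A nondegenerate quadratic form in at least four variables over $\mathbb Q_3$ represents every nonzero number. Every positive rational is a sum of four rational squares. The field $\mathbb Q$ is dense in $\mathbb R\times\mathbb Q_3$. See Serre (1973).
- **(F3)** A smooth quadric of positive dimension with a point over the ground field is parametrized by stereographic projection. Its points over that field are therefore Zariski dense. If the field is $\mathbb Q$, they are also dense among the $\mathbb Q_3$-points.

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb Q_3$, and write $\|\cdot\|_3$ for the $3$-adic maximum norm.

### 3.2 A Program of Half-Turns

Let $\mathbb H\cong\mathbb Q^4$ be the rational quaternions. For an integer $\ell\geq1$ chosen later, put
$$\alpha_1=\Big(\frac{3+4\mathbf i}5\Big)^\ell,\qquad\alpha_2=\Big(\frac{3+4\mathbf j}5\Big)^\ell.$$
Write $\hat w=w(\alpha_1,\alpha_2)$ and $\mathcal K=\{\hat w:w\in\mathcal W\}$. The group generated by $\alpha_1,\alpha_2$ is free, so it does not contain $-1$. Hence
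$$\hat w\in\pm\mathcal K\iff w\in\mathcal W. \tag{3.1}$$

Call the maps $Y\mapsto\alpha_iY\alpha_i^{-1}$ and $Y\mapsto\hat r_jY$ *moves*. The orbit of $1$ under the group they generate is $\mathcal K$.

Let $H=H_1\oplus H_2\oplus H_3\oplus H_4=\mathbb Q^{32}$, where each *block* is $H_a=\mathbb H\oplus\mathbb Q^4$. We call the last four coordinates of a block *spare*. Let $J_a$ be $-I$ on $H_a$ and the identity elsewhere. For $0\ne b\in H_a$, the *half-turn* with axis $b$ is
$$D_bx=J_ax+2\frac{\langle b,x\rangle}{|b|^2}\,b.$$

Let $L$ be left or right multiplication by some $\alpha_i^{\pm1}$. It rotates two orthogonal planes of $\mathbb H$. One contains $z=1+\mathbf i+\mathbf j+\mathbf k$. The other contains $z'=\mathbf kz$ for left multiplication and $z'=z\mathbf k$ for right multiplication. Therefore
$$L=D_{(z'+Lz')/2}\,D_{z'}\,D_{(z+Lz)/2}\,D_z. \tag{3.2}$$
This writes every move as a sequence of half-turns.

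**The graph.** We build a graph consisting of one cycle for each move, all passing through a common base node $0$. Each edge $c$ carries a half-turn with axis $b_c$ in a block $H_{a(c)}$.

- The *data edges* of a cycle perform the half-turns of its move, first in $H_1$ and then in $H_2$.
- Each data edge receives its own rational point of the arc $\{\cos\psi+\mathbf i\sin\psi:0<\psi<\pi/2\}$. This point is the *clock value* $\zeta_s$ of both its ends. We set $\zeta_0=1$.
- A *clock edge* is inserted before the first data edge, between consecutive data edges, and after the last one. If its ends are $s,s'$, its axis is $\zeta_s+\zeta_{s'}\in H_3$. Its half-turn exchanges the two clock values.

Let $R_s,R_s'$ be the orthogonal maps of $\mathbb H$ accumulated in the first two blocks on the way from $0$ to $s$. Put
$$\chi_s(Y,\tau)=(R_sY,\ R_s'Y,\ \tau\zeta_s,\ \tau),\qquad Y\in\mathbb H,\ \tau\in\mathbb Q.$$
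Let $V_s$ be the range of $\chi_s$, and let
$$\mathcal O_s=\{\chi_s(Y,\tau):Y\in\pm\mathcal K,\ \tau=\pm1\}.$$
The half-turn of an edge with ends $s,s'$ exchanges $V_s$ with $V_{s'}$ and $\mathcal O_s$ with $\mathcal O_{s'}$. Traversing the cycle of a move $M$ maps $\chi_0(Y,\tau)$ to $\chi_0(MY,\tau)$. We set
$$x_0=\chi_0(1,1),\qquad x_w=\chi_0(\hat w,1).$$
Both vectors have length $2$.

**The quadric of an edge.** Let $c$ have ends $s,s'$ and block $a$. Put $\varphi_c(x)=\langle b_c,x\rangle/|b_c|^2$. Orthogonal projection onto $H_a^\perp$ is injective on $V_s$, and we denote its image by $V_c^+$. There is a unique $h_c\in V_c^+$ with $b_c+h_c\perp V_s$.

Let $U_c$ be the orthogonal complement of $V_c^+$ in $H_a^\perp$. It contains the twelve spare coordinates outside $H_a$. Define
$$\mathcal Q_c=\{b_c+h_c+v:\ v\in U_c\otimes\mathbb Q_3,\ \langle v,v\rangle=-|b_c|^2-|h_c|^2\}.$$
Either end of $c$ gives the same objects. Every $u\in\mathcal Q_c$ satisfies $\langle u,u\rangle=0$ and is orthogonal to $V_s$ and $V_{s'}$.

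**The limit program.** The two quaternions in (F1) are units modulo every power of $3$. So for suitable $\ell$, all $\hat w$ are simultaneously as close to $1$ as we wish, $3$-adically. All objects above are then close to those of the *limit program*, obtained by setting $\alpha_1=\alpha_2=1$ on the same graph.

In the limit program, $\mathcal O_s=\{\chi_s(\pm1,\pm1)\}$ is finite. By (3.2), the axis $b$ of a data edge has four entries $\pm1$, and the edge exchanges the components $\pm1$ and $\pm D_b1$ in its block. Inspecting the clock edges as well, we obtain:

**(P)** In the limit program, $b_c$ is not parallel to $1$. If $s$ is an end of $c$ and $x\in\mathcal O_s$, the component of $x$ in $H_{a(c)}$ is neither parallel nor orthogonal to $b_c$.

### 3.3 General Position

In this subsection all objects belong to the limit program. A *block sign* is a map that acts on each $H_a$ by a sign $\epsilon_a$.

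**Lemma 3.1.** *There are vectors $u_c\in\mathcal Q_c$ and an orthogonal basis $\rho_1,\dots,\rho_{32}$ of $H$ with the following properties. Each block contains eight $\rho_j$, each $|\rho_j|^2=2$, and $\sum_j\rho_j=4x_0$. Each $u_c$ has a nonzero spare component in every block other than $H_{a(c)}$. Moreover, let $F$ belong to the finite group $\Sigma$ generated by the reflections in the $\rho_j$. For all edges $c,c'$, all nodes $s''$ and all $x\in\mathcal O_{s''}$:*

*(a) $\langle u_c,Fu_{c'}\rangle=0$ only if $c=c'$ and $F=\pm I$.*

*(b) $\langle u_c,Fx\rangle=0$ only if $s''$ is an end of $c$ and $F$ is a block sign with $\epsilon_1=\epsilon_2$ and $\epsilon_3=\epsilon_4$.*

*(c) Suppose $s''$ is an end of $c'$ and $\theta\in\{1,2\}$. Then $\langle u_c,F(x-\theta\varphi_{c'}(x)u_{c'})\rangle=0$ only if $c=c'$ and either $F=\pm I$, or $\theta=1$ and $F=\pm J_{a(c)}$.*

*Proof.* We first choose the $u_c$ so that the claims hold for block signs. The product of the quadrics is irreducible, and its $\mathbb Q_3$-points are Zariski dense by (F2) and (F3). So it suffices to show that none of the finitely many excluded pairings vanishes identically. The condition on spare components holds generically.

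*Step 1: (a) and (c) for block signs.* Recall that $x$ has no spare components, and that $\varphi_{c'}(x)\neq0$ by (P).

If $c\ne c'$, choose a spare coordinate outside $H_{a(c)}+H_{a(c')}$. Reversing its sign in $u_c$ preserves $\mathcal Q_c$. It changes the pairing by a nonzero multiple of the product of that coordinate of $u_c$ and of $u_{c'}$.

Let $c=c'$ and $a=a(c)$. If $F$ has opposite signs on two blocks other than $H_a$, exchange a spare coordinate of one with a spare coordinate of the other. This preserves $\mathcal Q_c$ and changes the pairing by a nonzero multiple of the difference of their squares.

The only remaining block signs are $\pm I$ and $\pm J_a$. For the latter,
$$\langle u_c,J_au_c\rangle=-2|b_c|^2,\qquad\langle u_c,J_a(x-\theta\varphi_c(x)u_c)\rangle=-2(1-\theta)\langle b_c,x\rangle.$$

*Step 2: (b) for block signs.* Let $c$ have ends $s,s'$, and suppose the pairing vanishes on all of $\mathcal Q_c$. Replacing $v$ by $-v$ shows that $Fx$ is orthogonal to $U_c$ and to $b_c+h_c$. Hence there is $\tilde x=\chi_s(Y,\tau)$ with
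$$Fx=\tilde x\ \text{ outside }H_{a(c)},\qquad\langle b_c,Fx\rangle=\langle b_c,\tilde x\rangle. \tag{3.3}$$

Let $c$ be a data edge, say in block 1. Blocks 3 and 4 give $\zeta_{s''}=\epsilon_3\epsilon_4\zeta_s$. Thus $\epsilon_3=\epsilon_4$ and $s''$ is an end of $c$, which we may take to be $s$. Block 2 then gives $\langle b_c,\tilde x\rangle=\epsilon_2\langle b_c,x\rangle$. Since $\langle b_c,Fx\rangle=\epsilon_1\langle b_c,x\rangle\ne0$, we get $\epsilon_1=\epsilon_2$.

Let $c$ be a clock edge. Block 4 and the second equation in (3.3) give $\epsilon_3\langle b_c,\zeta_{s''}\rangle=\epsilon_4\langle b_c,\zeta_s\rangle$. Both inner products are positive, so $\epsilon_3=\epsilon_4$. A line meets a circle at most twice, so $\zeta_{s''}\in\{\zeta_s,\zeta_{s'}\}$.

Thus $s''$ is an end of $c$, or is joined to an end by a data edge. In the second case, the data block untouched by that edge gives $Y=\pm1$. The other data block then shows that the half-turn of that edge preserves the component of $x$ up to sign, contradicting (P). In the first case, blocks 1 and 2 give $\epsilon_1=\epsilon_2$.

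*Step 3: the basis.* Fix the $u_c$. In each block, start with $e_1\pm e_2,\dots,e_7\pm e_8$. Their sum has length $4$, so a rational reflection maps it to $4\cdot1=4e_1$. We may further rotate the basis by any rational $O\in SO(7)$ fixing $e_1$.

Rational points are Zariski dense in the irreducible variety $SO(7)^4$, by the Cayley transform. So consider a sign pattern $F$ whose restriction $F_a$ to some block is not scalar. It suffices to show that $\langle u,OF_aO^{-1}y\rangle$ is nonconstant in $O$. Here $u$ and $y$ are the components in $H_a$ of the two vectors being paired. By (P) and the condition on spare components, $u$ is not a multiple of $e_1$, and $y\neq0$.

With respect to $e_1\oplus e_1^\perp$, write
$$F_a=\begin{pmatrix}*&m^t\\ m&F'\end{pmatrix}.$$
Since $4e_1$ is the sum of the basis vectors, it is not an eigenvector, so $m\ne0$. One eigenspace of $F_a$ has dimension at least four, so $F'$ has an eigenvalue $\pm1$. As $F'^2=I-mm^t$, the matrix $F'$ is not scalar.

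The representations of $SO(7)$ on vectors and on traceless symmetric matrices are irreducible and inequivalent. The matrices $OF_aO^{-1}-F_a$ therefore span all symmetric $X$ with $X_{11}=\operatorname{tr}X=0$. If the pairing were constant, $uy^t+yu^t$ would be a combination of $I$ and $e_1e_1^t$. Having rank at most two, it would be a multiple of $e_1e_1^t$. Then $u$ would be a multiple of $e_1$, or $y=0$. Both are excluded. ∎

### 3.4 Construction of the Reflections

Keep the $u_c$ and $\rho_j$ fixed, and return to the actual program.

**Lemma 3.2.** *One can choose $\ell$, rationals $t_c\neq0$ and unit vectors $q_c\in H$ such that $q_c$ has component $t_cb_c$ in $H_{a(c)}$, and*
$$\langle q_c,x\rangle=\varphi_c(x)/t_c\qquad\text{for }x\in V_s,\ s\text{ an end of }c. \tag{3.4}$$
*At the same time, $\alpha_i-1$, $1/t_c$ and $q_c/t_c-u_c$ can be made arbitrarily small $3$-adically.*

*Proof.* Choose $\ell$ so that the program is $3$-adically close to the limit program. Fix an edge and omit its index. For rational $t$, put
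$$\nu=1-\frac1{t^2|b|^2},\qquad\sigma=-\nu|b|^2-\nu^2|h|^2.$$
By (F2), we can choose $t$ with $|t|_3$ arbitrarily large and with $t^2|b|^2$ slightly below $1$ as a real number. Then $\sigma>0$, while $\nu$ is $3$-adically close to $1$.

The sphere $\{v\in U:\langle v,v\rangle=\sigma\}$ has a rational point in the spare coordinates, by (F2). It also has a $\mathbb Q_3$-point close to the $v$-component of $u_c$. To find one, project that component onto $U\otimes\mathbb Q_3$ and rescale by the square root of a number close to $1$. By (F3), the sphere has a rational point $v$ close to this one.

Set $q=t(b+\nu h+v)$. Then $|q|^2=t^2|b|^2(1-\nu)=1$. For $x\in V_s$ we have $\langle q,x\rangle=t(1-\nu)\langle b,x\rangle=\varphi(x)/t$. ∎

Adjoin to $H$ one new unit coordinate vector $f_c$ for each edge. The vectors
$$\rho_1,\dots,\rho_{32},\qquad q_c+f_c\quad(c\text{ an edge}) \tag{3.5}$$
are rational, linearly independent and of squared length $2$. Let $\Gamma$ be the group generated by their reflections, and let $S_c$ be the reflection in $q_c+f_c$. Note that $J_a\in\Sigma\subset\Gamma$.

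Let $x\in V_s$ for an end $s$ of $c$, and put $r=\varphi_c(x)/t_c$ and $a=a(c)$. By (3.4), $S_cx=x-r(q_c+f_c)$. Since $J_aq_c=q_c-2t_cb_c$ and $\varphi_c(D_{b_c}x)=\varphi_c(x)$,
$$J_aS_cx=D_{b_c}x-r(q_c+f_c)=S_cD_{b_c}x. \tag{3.6}$$
Thus $S_cJ_aS_c$ performs the instruction of the edge $c$ on $V_s$.

### 3.5 The Orbit Problem

*Proof of Theorem C.* If $w\in\mathcal W$, then $\hat w$ is obtained from $1$ by moves and their inverses. So $x_w\in\Gamma x_0$ by (3.6).

For the converse we take the accuracy in Lemma 3.2 sufficiently high. Below, $o(1)$ denotes an error that tends to zero $3$-adically, uniformly, as this accuracy increases. Lemma 3.1 involves finitely many nonzero pairings, and they were fixed beforehand.

Let $\sigma_c$ reverse the sign of $f_c$. Let $\widetilde\Sigma$ be the finite group generated by $\Sigma$ and all $\sigma_c$, and let $Z$ be its subgroup acting on $H$ as $\pm I$. The group $G_c=\langle S_c,\sigma_c\rangle$ consists of the signed permutations of the orthonormal pair $(q_c,f_c)$. The product $G_cZ$ is also a group.

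For an edge $c$ with ends $s,s'$, define its set of *permitted vectors* by
$$\mathcal P_c=G_c(\mathcal O_s\cup\mathcal O_{s'}).$$
This set is invariant under $G_cZ$. With $r=\varphi_c(x)/t_c$, its elements are
$$x,\qquad x-rq_c\pm rf_c,\qquad x-2rq_c.$$
Up to $o(1)$, these equal the vectors $x-\theta\varphi_c(x)u_c$ of the limit program, with $\theta=0,1,2$ respectively.

*Claim 1. There is $\varepsilon_0>0$, independent of the accuracy, with the following property. If $y\in\mathcal P_{c'}$, $F\in\widetilde\Sigma$ and $c$ is any edge, then $Fy\in\mathcal P_c$ or $|\langle u_c,Fy\rangle|_3\ge\varepsilon_0$.*

If the limiting pairing is nonzero, the second alternative holds. Otherwise Lemma 3.1 leaves three possibilities.

- We have $\theta=0$. Then (b) gives $Fy\in\mathcal O_s$ for an end $s$ of $c$.
- We have $c=c'$ and $F\in Z$. Then $Fy\in\mathcal P_c$ by invariance.
- We have $c=c'$, $\theta=1$ and $F\in ZJ_{a(c)}$. Then $Fy\in\mathcal P_c$ by (3.6).

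*Claim 2. Let $G\in G_c\setminus\{I,\sigma_c\}$. If $|\langle u_c,y\rangle|_3/\|y\|_3$ is bounded below by a fixed positive constant, then*
$$Gy=-\theta t_c^2\langle u_c,y\rangle\,(u_c+o(1))\qquad\text{for some }\theta\in\{1,2\}.$$

Indeed, $Gy$ is the sum of $y-\theta\langle q_c,y\rangle q_c$ and integer multiples of $\langle f_c,y\rangle q_c$, $\langle q_c,y\rangle f_c$ and $\langle f_c,y\rangle f_c$. The claim follows from $q_c=t_c(u_c+o(1))$ and $1/t_c=o(1)$.

Now suppose $\gamma x_0=x_w$ with $\gamma\in\Gamma$. Write
$$\gamma=F_nG_n\cdots F_1G_1F_0,\qquad F_j\in\widetilde\Sigma,\quad G_j\in G_{c_j},$$
with $n$ minimal. By minimality, $G_j\notin\{I,\sigma_{c_j}\}$, and $F_j\notin Z$ whenever $c_j=c_{j+1}$. Put $y^{(0)}=x_0$ and $y^{(j)}=G_jF_{j-1}y^{(j-1)}$.

If $y^{(j-1)}$ is permitted, the two claims show that $y^{(j)}$ is either permitted or a $3$-adically very large multiple of $u_{c_j}+o(1)$. In the second case, Lemma 3.1 (a) and Claim 2 show that $y^{(j+1)}$ is a still larger multiple of $u_{c_{j+1}}+o(1)$, and so on. The errors do not accumulate, because Claim 2 is uniform in $y$.

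But $\|x_w\|_3=1$ and $F_n$ lies in a fixed finite group. So $y^{(n)}$ is permitted.

Let $c$ be an edge at the base node. Since $\langle u_c,x_w\rangle=o(1)$, Claim 1 gives $x_w\in\mathcal P_c$. The elements of $\mathcal P_c$ with $\theta\ne0$ have nonzero spare components, and $x_w$ has none. Its clock value is $1$, so $x_w\in\mathcal O_0$. By (3.1), $w\in\mathcal W$. ∎

All choices so far are made once and do not depend on $w$.

### 3.6 Stochastic Gradient Descent – the Stable Case

Adjoin another unit coordinate vector $f_\infty$. In three further coordinates, put
$$d_+=\tfrac12(1,1,1),\qquad d_-=\tfrac12(1,-1,-1).$$
For an integer $T\ge1$, the *core data set* consists of the vectors (3.5) together with
$$g_+=d_++\tfrac14x_0,\qquad g_-=d_-+\tfrac14x_w,\qquad g_\infty=f_\infty+T\rho_1.$$
Let $N_0$ be their number. They are linearly independent, and $|g_\pm|=1$. All matrices below act on their span, and $\lambda^{\rm core}(\eta)$ denotes their exponent.

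**Proposition 3.3.** *If $w\in\mathcal W$, then some product of the core matrices $A_g(1)$ is zero.*

*Proof.* Let $\mathcal S$ be the semigroup they generate. It contains $\Gamma$, which fixes $d_\pm$. Let $p=\frac14Fx_0$ with $F\in\Sigma$. By Theorem C, $d_++p\in\Gamma g_+$ and $d_-+p\in\Gamma g_-$. By conjugation, $\mathcal S$ contains the orthogonal projections whose kernels are spanned by these two vectors.

The two vectors are orthogonal, since $\langle d_+,d_-\rangle=-\frac14=-|p|^2$. Put $\bar d=(d_++d_-)/2$. The product of the two projections is the orthogonal projection with kernel
$$\operatorname{span}(d_+-d_-,\ \bar d+p).$$
The same holds with $-p$ in place of $p$. The vectors $d_+-d_-$, $\bar d+p$ and $\bar d-p$ are pairwise orthogonal. So $\mathcal S$ contains the orthogonal projection with kernel $\operatorname{span}(d_+,d_-,p)$.

Since $4x_0=\sum_j\rho_j$, the rows of a Hadamard matrix of order $32$ give choices of $p$ that form an orthogonal basis of $H$. Multiplying the corresponding projections gives the orthogonal projection $E\in\mathcal S$ onto the span of the $f_c$ and $f_\infty$.

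If $g$ is the sample containing one of these coordinates $f$, then $EA_g(1)E=E-ff^t$. The product of these matrices over all $f$ is zero. ∎

### 3.7 Stochastic Gradient Descent – the Unstable Case

**Lemma 3.4.** *Let $w\notin\mathcal W$, and let $W$ be a product of core matrices $A_g(1)$ with $g\ne g_\pm$. Then $\langle g_i,W^{-1}g_j\rangle\ne0$ for all $i,j\in\{+,-\}$.*

*Proof.* Write $g_i=d_i+p_i$, where $|p_i|=\frac12$. The factors of $W^{-1}$ are reflections or copies of $A_{g_\infty}(1)^{-1}$. The latter strictly shortens every vector that it does not fix. All factors are symmetric and fix $d_\pm$, so
$$\langle g_i,W^{-1}g_j\rangle=\langle d_i,d_j\rangle+\langle p_i,W^{-1}p_j\rangle.$$
For $i=j$ this is at least $\frac34-\frac14$.

For $i\ne j$ it vanishes only if $W^{-1}p_j=p_i$. In that case no factor shortens the vector, so all copies of $A_{g_\infty}(1)^{-1}$ can be deleted. This gives $x_w\in\Gamma x_0$, contradicting Theorem C. ∎

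**Proposition 3.5.** *From $w$ one can compute $T$ and a rational $\delta_0\in(0,\frac14]$ such that, if $w\notin\mathcal W$, then $\lambda^{\rm core}(\eta)\ge2$ whenever $|\eta-1|\le\delta_0$.*

*Proof.* Assume $w\notin\mathcal W$. The choices of $T$ and $\delta_0$ will not use this assumption. We work with the adjugate matrices
$$B_g(\eta)=\operatorname{adj}A_g(\eta)=(1-\eta|g|^2)I+\eta gg^t.$$

Cut the sequence of samples into independent *excursions*, each ending at the next occurrence of $g_+$ or $g_-$. The length $m$ of an excursion is geometric with mean $N_0/2$. Let $C(\eta)$ be the product of its adjugates, with later samples on the left. Call an excursion *special* if $m=2$ and its first sample is $g_\infty$. This has probability $2/N_0^2$.

*Step 1: $\eta=1$.* If the excursion ends with $g_i$, then $C(1)$ has range in $\mathbb Rg_i$, because $B_{g_i}(1)=g_ig_i^t$. For $j\in\{+,-\}$, Lemma 3.4 gives $C(1)g_j=\kappa g_i$ with $\kappa\ne0$.

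Let $Q$ be a common denominator of the Gram matrix at $T=1$. It is then a common denominator for every integer $T$. The number $\kappa$ is an integer polynomial of degree at most $m$ in the Gram entries, so $|\kappa|\ge Q^{-m}$. For a special excursion,
$$\kappa=T^2\big(\langle\rho_1,g_i\rangle\langle\rho_1,g_j\rangle-2\langle g_i,g_j\rangle\big),$$
so $|\kappa|\ge T^2Q^{-2}$. In all cases,
$$\log\frac{|\kappa|}2\ge\Theta:=2\log T\cdot\mathbf 1_{\rm special}-m\log Q-\log2.$$
Choose $T$ so that $\mathbb E\Theta\ge2N_0^2$.

*Step 2: short excursions.* Let $0<\delta=|\eta-1|\le\frac14$ and $K=4T^2$. All singular values of each $B_g(\eta)$ lie in $[\delta,K]$, and
$$\|C(\eta)-C(1)\|\le m\delta K^m\le\delta(2K)^m. \tag{3.7}$$
Call a unit vector *good* if it is within $\sqrt\delta$ of one of $\pm g_+,\pm g_-$. Call an excursion *short* if $(8KQ)^m\sqrt\delta\le1$.

Let $x$ be good and the excursion short. Then $C(1)x=\kappa'g_i$ with $|\kappa'|\ge|\kappa|-\sqrt\delta K^m\ge\frac78|\kappa|$. The error in (3.7) is at most $\sqrt\delta|\kappa|/4$. Consequently $\log|C(\eta)x|\ge\Theta$, and the normalization of $C(\eta)x$ is good.

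*Step 3: recovery.* The row spaces of the matrices $C(1)$ with $m\le34$ together span the whole space. To see this, note that they contain $g_-$ and all $Fg_+$ with $F\in\Sigma$. These vectors span $H\oplus\operatorname{span}(d_+,d_-)$. They also contain the vectors $B_g(1)Fg_+$ for $g=q_c+f_c$ and $g=g_\infty$, which supply the remaining coordinates.

We can therefore compute $c_1>0$ such that every unit vector $x$ satisfies $|C(1)x|\ge c_1$ for some excursion with $m\leq34$. By (3.7), that excursion produces a good vector once $\delta$ is below a computable bound. It has probability at least $c_0=N_0^{-34}$.

*Step 4: growth.* Start at $g_+$, apply successive excursions, and normalize after each one. Let $\beta_n$ be the probability that the $n$-th vector is not good. Let $\pi_\delta$ be the probability that an excursion is not short. Steps 2 and 3 give
$$\beta_n\le(1-c_0)\beta_{n-1}+\pi_\delta,\qquad\text{so}\qquad\beta_n\le\pi_\delta/c_0.$$

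The logarithmic gain in an excursion is always at least $-m\log(1/\delta)$. Outside an event of probability at most $2\pi_\delta/c_0$, it is at least $\Theta$. Since $\Theta\le2\log T$ and $\mathbb Em^2\le N_0^2$, the Cauchy–Schwarz inequality bounds the expected gain below by
$$2N_0^2-\big(2\log T+N_0\log(1/\delta)\big)\sqrt{2\pi_\delta/c_0}.$$

As $m$ is geometric, $\pi_\delta$ is bounded by an explicit constant times an explicit positive power of $\delta$. So we can compute $\delta_0$ such that the expected gain is at least $N_0^2$ for $0<\delta\le\delta_0$. For $\delta=0$, the same bound follows from Step 1.

By the subadditive ergodic theorem and the law of large numbers, the adjugate product grows almost surely at rate at least $N_0^2/\mathbb Em=2N_0$ per sample. This product is the transpose of the adjugate of the SGD product $\Phi$. Since $\|\operatorname{adj}\Phi\|\le\|\Phi\|^{N_0-1}$, we obtain $\lambda^{\rm core}(\eta)\ge2$. ∎

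### 3.8 Completion of the Proofs

*Proof of Theorem A.* Take the core data set, with $T$ and $\delta_0$ from Proposition 3.5. In two new coordinates $e,e'$, add the samples $e$ and $e'+Se$, where $S$ is a large integer. This gives $N=N_0+2$ independent vectors in $\mathbb Q^{N+1}$. The two families are orthogonal, so
$$\lambda(\eta)=\frac1N\max\{N_0\lambda^{\rm core}(\eta),\ 2\lambda'(\eta)\},$$
where $\lambda'$ is the exponent of the added pair. Determinants give
$$\lambda'(\eta)\ge\tfrac14\log\big|(1-\eta)\big(1-\eta(1+S^2)\big)\big|.$$
Choose $S$ with $\delta_0(\varepsilon S^2-1)\ge\exp(2N)$.

Let $w\notin\mathcal W$ and $\eta\ge\varepsilon$. If $|\eta-1|\ge\delta_0$, the added pair gives $\lambda(\eta)\ge1$. Otherwise Proposition 3.5 does. This proves (ii).

Let $w\in\mathcal W$. The product $A_e(1)A_{e'+Se}(1)A_e(1)$ vanishes on the added plane. Together with Proposition 3.3, this gives a finite sequence of samples whose product at $\eta=1$ vanishes on the span of all inputs. The sequence occurs almost surely, and afterwards the iterate lies in $\mathcal M$.

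If the sequence has length $n$, then $\lambda_n=-\infty$ at $\eta=1$, and $\lambda_n\to-\infty$ as $\eta\to1$. By (2.1), this proves (i). ∎

*Proof of Theorem B.* Use the core data set alone, and write $s(v)=1+\delta_0/(3+v^2)$. The global minima are the pairs $(x,v)$ with $x$ orthogonal to all inputs. The gradients there are $(s(v)y_i,0)$. They are linearly independent, and the exponent is $\lambda^{\rm core}(s(v)^2)$.

We have $1<s(v)^2<1+\delta_0$, and the squared input lengths are $1$, $2$ and $1+2T^2$. So no squared gradient length equals $1$ or $2$. The sample $g_+$ has nonzero inner product with every $\rho_j$, and every sample has a nonzero component in $H$. Thus every minimum is regular.

The GD and SGD maps are real analytic. Their Jacobians at $(0,v)$ are invertible for all but finitely many $v$, so they are invertible almost everywhere. Hence preimages of null sets are null, and Theorem 2.1 applies.

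If $w\notin\mathcal W$, every minimum has exponent at least $2$ by Proposition 3.5. The support of $X_{\lim}$ is then empty. Covering $\mathcal M$ by countably many neighborhoods of probability zero shows that convergence to $\mathcal M$ has probability zero.

If $w\in\mathcal W$, Proposition 3.3 and (2.1) give $\lambda^{\rm core}(s(v)^2)\to-\infty$ as $|v|\to\infty$. Every minimum with $|v|$ sufficiently large therefore lies in the support of $X_{\lim}$. ∎
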